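# Debiased Generalized Linear Models With Few Regressor Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Caner (2021) debiases structured sparsity estimators in Generalized Linear Models when each regressor has $r_x>8$ moments and the nodewise error has $r>8$ moments. We ask how the length of the best honest confidence interval depends on these two numbers. Let $2<r\le r_x$, $\theta:=\min\{1/2,\,1-1/r_x-1/r\}$, and let the sparsity satisfy $s(\ln p/n)^\theta\to0$. We obtain three results. 1. A reweighted structured sparsity estimator gives honest intervals with length of order $n^{-1/2}+s(\ln p/n)^{1/2+\theta}$. Four moments therefore suffice for the condition $s=o(\sqrt n/\ln p)$ known from sub-Gaussian designs, even when $\ln p$ grows like a power of $n$ and the inverse information matrix is dense. 2. In sparse logistic regression this length is minimax, including the power of $\ln p$. 3. For every finite $r=r_x$, the usual debiased logistic lasso can have coverage tending to zero at a polynomially smaller sparsity.

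## 1 Introduction

Confidence intervals in high dimensional Generalized Linear Models (GLM) are usually built by debiasing a penalized estimator. The theory of van de Geer et al. (2014) uses bounded regressors and bounded nodewise fits. Janková and van de Geer (2016) and Hirshberg and Wager (2018) also take the regressors to be bounded. Belloni et al. (2016) allow unbounded regressors, but they bound the fourth moment of every linear combination, and their sparsity condition deteriorates with the largest entry of the design. For sub-Gaussian designs the minimax length is $n^{-1/2}+s\ln p/n$; see Cai and Guo (2017) for least squares and Cai et al. (2023) for binary outcomes.

Caner (2021) carries the structured norms of Stucky and van de Geer (2018) over to GLM. He bounds $r_x$ moments of each regressor separately, and $r$ moments of the nodewise error. His limit theorem needs $r_x,r>8$, sparse nodewise regressions, and $(np)^{2/r_x}s^2\ln p=o(\sqrt n)$. For the linear model, Voltarelli and Oliveira (2026) allow heavy tails under $s=o(n^{1/2-1/r_\epsilon-1/r}/\ln p)$, where $r_\epsilon$ refers to the moments of the error. In both papers any finite number of moments costs a power of $n$. As far as we know, it has not been asked whether this cost is necessary.

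In this paper we show that there is no cost when $1/r_x+1/r\le1/2$, and we find the exact cost otherwise. Honest root-$n$ intervals exist in sparse logistic regression exactly when
$$s=O\big(n^{\theta}/(\ln p)^{\theta+1/2}\big).$$
The usual debiased estimator does not attain this boundary. With four moments it can fail at $s\asymp(n/\ln p)^{1/3}$.

The difficulty is that many regressors can be large together on a rare event. The first step error $\delta=\hat\beta-\beta_0$ and the debiasing weights $u_i$ may both concentrate on that event. The second order remainder $n^{-1}\sum_i|u_i|(X_i'\delta)^2$ is then much larger than the prediction error. Our solution is to reverse the two steps. We compute $u$ first and put $|u_i|$ into the penalized loss, so that the oracle inequality bounds this remainder directly.

Several ingredients come from earlier work. Balancing weights are due to Zhang and Zhang (2014), Javanmard and Montanari (2014) and Athey et al. (2018). A constraint keeping the variance away from zero appears in Cai et al. (2021), and division by the link derivative in Guo et al. (2021). Penalty loadings and normalized Gram matrices are used by Belloni et al. (2012) and Oliveira (2016). Tan (2020) weights a first step loss for a different purpose, robustness to misspecification. Our lower bound builds on the mixture method of Cai and Guo (2017), and Lecué and Mendelson (2017) use rare large entries against exact recovery.

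Sections 2–4 give the model, the estimator and the assumptions. Sections 5–6 contain the oracle inequality and the limit. Section 7 gives the lower bound, and Section 8 treats the debiased logistic lasso. Proofs are in the Appendix.

## 2 Penalized Generalized Linear Models

The data $(X_i,y_i)$, $i=1,\dots,n$, are iid copies of $(X,y)$, where $X=(x_1,\dots,x_p)'$ and
$$y=\mu(X'\beta_0)+\epsilon,\qquad E[\epsilon\mid X]=0.$$
The known function $\mu$ is twice continuously differentiable with $\dot\mu>0$. The loss is $\rho(y,a):=-ya+\int_0^a\mu$. The target is $\alpha'\beta_0$ for a given unit vector $\alpha$, which may be dense. Define
$$\Sigma:=EXX',\qquad \Theta:=\big(E[\dot\mu(X'\beta_0)XX']\big)^{-1},\qquad u^0:=\dot\mu(X'\beta_0)X'\Theta\alpha .$$
Then $E[u^0X]=\alpha$.

We write $\mathbb E_n$ for the sample average, $\|f\|_{n,d}:=(\mathbb E_n|f|^d)^{1/d}$ and $\|f\|_n:=\|f\|_{n,2}$. Also
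$$\ell:=\frac{\ln p}{n},\qquad \theta:=\min\Big\{\frac12,\ 1-\frac1{r_x}-\frac1r\Big\}.$$

**Definition 1.** A set $S$ is allowed for a norm $\Omega$ if there is a norm $\Omega^{S^c}$ such that, for all $\beta$,
$$\Omega(\beta)\ \ge\ \underline\Omega(\beta):=\Omega(\beta_S)+\Omega^{S^c}(\beta_{S^c})\ \ge\ \|\beta\|_1 .$$

The first inequality is weak decomposability. The second holds for norms generated from convex cones (van de Geer, 2016, Chapter 6). Examples are arbitrary sets for the lasso, unions of groups for the weighted group lasso, and initial segments for the wedge norm.

## 3 Reweighted Debiased Structured Sparsity Estimator

The constants $B,C_0,r,r_x$ below are those of Section 4. If $1/r_x+1/r<1/2$, we first lower the exponents until the sum equals $1/2$, keeping $r\le r_x$. This preserves the assumptions and $\theta$. So in the construction and in Part A of the Appendix, $\theta=1-1/r_x-1/r$.

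Let $m$ equal $\mu$ on $[-B,B]$, and continue it linearly outside with matching slopes. Then $\dot m$ is Lipschitz and bounded away from zero and infinity. Put $\bar\rho(y,a):=-ya+\int_0^am$ and
$$\tau:=\ell^{-1/r},\qquad \omega_j:=\max\{1,\|x_j\|_{n,r_x}\},\qquad \Omega_\omega(\beta):=\Omega(\beta)+\sum_j(\omega_j-1)|\beta_j| .$$
Let $A$ be a sufficiently large constant, depending only on $\mu,B,C_0,r,r_x$. Let $\check\beta$ be any vector independent of the sample, for instance zero.

**Step 1.** Choose $u\in\mathbb R^n$ to minimize $\mathbb E_n[u^2/\dot m(X'\check\beta)]$ subject to
$$\max_i|u_i|\le\tau,\qquad \mathbb E_n|u|^r\le2C_0,\tag{3.1}$$
$$\mathbb E_n[uX'\alpha]\ge1/2,\qquad |\mathbb E_n[ux_j]-\alpha_j|\le A\ell^\theta\omega_j\quad\text{for all }j.\tag{3.2}$$
Set $u=0$ if the constraints are infeasible.

**Step 2.** With $w_i:=1+\ell^{1/2-\theta}|u_i|$ and $\lambda:=A\sqrt\ell$, let
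$$\hat\beta\in\arg\min_\beta\ \mathbb E_n[w\,\bar\rho(y,X'\beta)]+\lambda\Omega_\omega(\beta).\tag{3.3}$$

**Step 3.** With $\hat\psi_i:=\{y_i-m(X_i'\hat\beta)\}/\dot m(X_i'\hat\beta)$, let
$$\hat b:=\alpha'\hat\beta+\mathbb E_n[u\hat\psi],\qquad \hat V:=\|u\hat\psi\|_n .$$

Both programs are convex, and neither uses the sparsity or the active set. With four moments the loss weights are simply $1+|u_i|$.

## 4 Assumptions

Fix $B>0$, $C_0\ge1$ and $2<r\le r_x<\infty$.

**Assumption 1.** Almost surely, $|X'\beta_0|\le B$, $E[\epsilon^2\mid X]\ge1/C_0$, and $E[e^{t\epsilon}\mid X]\le e^{C_0t^2}$ for all $t$.

**Assumption 2.** (i) $\max_jE|x_j|^{r_x}\le C_0$ and $E|u^0|^r\le C_0$. (ii) $\mathrm{Eigmin}(\Sigma)\ge1/C_0$ and $\alpha'\Sigma\alpha\le C_0$.

**Assumption 3.** The support of $\beta_0$ lies in an allowed set $S_0$ such that $\Omega(\beta_{S_0})\le\sqrt s\,\|\beta_{S_0}\|_2$ for all $\beta$.

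**Assumption 4.** $p\ge n$, $s\ge1$ and $s\ell^\theta\to0$.

For the logistic loss, Assumption 1 says that the conditional probabilities stay away from zero and one. This is the content of Assumption 3 of Caner (2021). For least squares $m=\mu$, and the bound $B$ is never used.

When $\alpha$ is a coordinate vector, $u^0$ is a rescaled nodewise error, so Assumption 2(i) consists of Caner's two moment conditions. We impose nothing on $\max_{i,j}|X_{ij}|$ or on the sparsity of $\Theta$. Assumption 3 implies $|S_0|\le s$, and it holds with $s=|S_0|$ for the three norms in Section 2. Unlike Caner, we require a correctly specified mean and exact sparsity, and we treat the constants above as known.

Let $\mathcal P_n$ be the class of distributions satisfying Assumptions 1–3. The symbols $O_p$, $o_p$ and "wpa1" (with probability approaching one) are uniform over $\mathcal P_n$. The constants $c,C>0$ do not depend on $n,p,s$.

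## 5 $\underline\Omega$ Bound

**Theorem 1.** Let Assumptions 1–4 hold. Let $u$ be any function of $(X_1,\dots,X_n,\check\beta)$ satisfying (3.1), and put $\delta:=\hat\beta-\beta_0$. Then

(i) $\underline\Omega(\delta)=O_p(s\sqrt\ell)$ and $\delta'\Sigma\delta=O_p(s\ell)$;

(ii) $\mathbb E_n[|u|(X'\delta)^2]=O_p(s\ell^{1/2+\theta})$.

Remarks. 1. Part (i) shows that reweighting leaves the usual rates unchanged.

2. Part (ii) is the purpose of the weights. Bounding $|u_i|$ by its maximum would give only $s\ell^{1-1/r}$. With four moments that is $s\ell^{3/4}$, whereas (ii) gives $s\ell$.

## 6 Limit

**Theorem 2.** Let Assumptions 1–4 hold.

(i) $\hat b-\alpha'\beta_0=O_p(\Delta_n)$, where $\Delta_n:=n^{-1/2}+s\ell^{1/2+\theta}$.

(ii) If $s=o\big(n^\theta/(\ln p)^{\theta+1/2}\big)$, then $\hat V=O_p(1)$ and
$$\sup_{P\in\mathcal P_n}\sup_t\Big|P\Big(\frac{\sqrt n(\hat b-\alpha'\beta_0)}{\hat V}\le t\Big)-\Phi(t)\Big|\to0 .$$

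(iii) Suppose in addition that $E[\epsilon^2\mid X]=\dot\mu(X'\beta_0)$ and $(\check\beta-\beta_0)'\Sigma(\check\beta-\beta_0)=o_p(1)$. Then $\hat V^2\le\alpha'\Theta\alpha+o_p(1)$.

Remarks. 1. When $1/r_x+1/r\le1/2$, the condition in (ii) is $s\ln p=o(\sqrt n)$. This covers $r=r_x=4$. It also covers bounded regressors with any $r>2$.

2. For (iii), hold out $\lceil n/\ln p\rceil$ observations and compute $\check\beta$ from (3.3) with $u=0$. Theorem 1 applies to this subsample, because the condition in (ii) gives $s(\ell\ln p)^\theta\to0$. The resulting interval is asymptotically no longer than the one based on the true information matrix.

## 7 Lower Bound

Fix $q\in(0,1/2)$. Intervals $I_n$ are honest if $\liminf_n\inf_{P\in\mathcal P_n}P(\alpha'\beta_0\in I_n)\ge1-q$. By Theorem 2(i), the interval $\hat b\pm C\Delta_n$ is honest for large $C$.

**Theorem 3.** Consider logistic regression with $\Omega=\|\cdot\|_1$, $\alpha=e_1$, $p\ge n^2$ and integer $s\ge2$. Let $B\ge1$, and let $C_0$ exceed a constant depending only on $r,r_x$.

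(i) If $s\ell^\theta\to0$, all honest intervals satisfy $\sup_{P\in\mathcal P_n}E_P|I_n|\ge c\Delta_n$ for large $n$.

(ii) If $r=r_x<4$ and $s/n^\theta\to\infty$, all honest intervals satisfy $\sqrt n\sup_PE_P|I_n|\to\infty$, even when the class is restricted by $\mathrm{Eigmax}(\Sigma)\le3$.

Remarks. 1. Under the conditions of (i), the minimax length is therefore of order
$$\frac1{\sqrt n}+s\Big(\frac{\ln p}{n}\Big)^{\min\{1,\ 3/2-1/r_x-1/r\}} .$$
The classes increase with $s$. Hence, when $\ell\to0$, root-$n$ length is possible if and only if $s=O(n^\theta/(\ln p)^{\theta+1/2})$.

2. For $\theta=1/2$ the rate is that of Cai et al. (2023), and we verify it within our class. The new case is $\theta<1/2$. There a rare event cancels a correlation that is present in all other observations. Among $p$ regressors, some show no trace of this event in the sample, and the signal is placed on them.

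3. That construction has an unbounded largest eigenvalue. Part (ii) shows that, for $r=r_x$, bounding the eigenvalue does not improve the exponent $\theta$.

## 8 Example: Logistic Loss with Debiased Lasso

We now take the estimator of van de Geer et al. (2014), which is the $l_1$ case of Caner (2021). Let $\hat\beta^L$ minimize $\mathbb E_n\rho(y,X'\beta)+\lambda\|\beta\|_1$ for the logistic loss. Let $\hat\gamma$ minimize
$$\mathbb E_n[\dot\mu(X'\hat\beta^L)(x_1-x_{-1}'\gamma)^2]+2\lambda_{nw}\|\gamma\|_1 .$$
Put $\hat\eta:=x_1-x_{-1}'\hat\gamma$, $\hat v:=\hat\eta/\mathbb E_n[\dot\mu(X'\hat\beta^L)x_1\hat\eta]$ and $\hat\epsilon:=y-\mu(X'\hat\beta^L)$. The studentized statistic for the first coefficient is
$$T_n:=\sqrt n\,\big(\hat\beta^L_1+\mathbb E_n[\hat v\hat\epsilon]-\beta_{01}\big)\big/\|\hat v\hat\epsilon\|_n .$$

**Theorem 4.** Let $r=r_x>2$, $p\ge n$ and $\ell\to0$. Let $\lambda=A_1\sqrt\ell$ and $\lambda_{nw}=A_2\sqrt\ell$, where the fixed numbers $A_1,A_2$ exceed an absolute constant. There are logistic distributions satisfying Assumptions 1–3, with $\alpha=e_1$, $B=1$, $C_0=C_0(r)$ and
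$$s\asymp(n/\ln p)^{(r-2)/(2r-2)},$$
such that wpa1
$$\|\hat\beta^L-\beta_0\|_2\ge1/5\qquad\text{and}\qquad|T_n|\ge c\sqrt{\ln p}.$$
The eigenvalues of $\Sigma$ lie in $[1/2,2]$, and the first row of $\Theta$ has a single nonzero entry.

Remarks. 1. The usual interval thus has coverage tending to zero. Since $(r-2)/(2r-2)<\theta$, Theorem 2(ii) applies to the same distributions when $p$ is polynomial in $n$. For $r=3,4,9$ the failure exponents are $1/4,1/3,7/16$, while $\theta=1/3,1/2,1/2$.

2. The exponent reflects the margin condition. From $\min(a^2,1)\ge a^2-|a|^r$, the excess risk is at least $c\{\delta'\Sigma\delta-C_0\|\delta\|_1^r\}$. At the oracle rates, the two terms balance at the sparsity in Theorem 4.

3. For $r\ge4$ the example meets the moment and rate conditions in Assumptions 1–2 of Caner (2021), and its compatibility constant is at least $1/2$. So the extension of his Theorem 1 to growing sparsity, in his Remark 2, needs a further condition. His Lemma A.2 uses the curvature bound at every value of the index, although it is assumed only near $X'\beta_0$. His limit theorem excludes this sparsity and is not contradicted.

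## 9 Conclusion

We have found how the shortest honest interval in sparse logistic regression depends on the moments of the regressors and of the nodewise error. The optimal length is attained by computing the debiasing weights first and reweighting the penalized loss with them. The upper bound holds for every norm in Definition 1. The lower bound concerns ordinary sparsity, and a particular structure may allow shorter intervals. Misspecified means and an unbounded index $X'\beta_0$ are left for future work.

## Appendix

Part A proves Theorems 1–2, and Part B proves Theorems 3–4.

## PART A

### Maximal Inequalities

Consider at most $2p^2$ variables $F$ with $|F|\le b$ and $EF^2\le v$. Bernstein's inequality and a union bound give, wpa1,
$$\max_F|\mathbb E_nF-EF|\le C(\sqrt{v\ell}+b\ell).\tag{A.1}$$

Condition on the regressors and $\check\beta$, and let $f_1,\dots,f_p\in\mathbb R^n$ be fixed with $\|f_j\|_n\le1$. Under Assumption 1,
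$$\max_j|\mathbb E_n[\epsilon f_j]|\le C\sqrt\ell\tag{A.2}$$
holds with probability at least $1-2/p$, and also in expectation.

Let $(z_i,\phi_i)$ be independent pairs of a random vector and a random $L$-Lipschitz function with $\phi_i(0)=0$. Let $\zeta_i$ be independent fair signs. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, for a bounded set $\mathcal T$,
$$E\sup_{\delta\in\mathcal T}\Big|\frac1n\sum_i\{\phi_i(z_i'\delta)-E\phi_i(z_i'\delta)\}\Big|\le4L\,E\sup_{\delta\in\mathcal T}\Big|\frac1n\sum_i\zeta_iz_i'\delta\Big|.\tag{A.3}$$

### Events

Put $\tau_x:=\ell^{-1/r_x}\le\tau$, $\bar x_j:=x_j1\{|x_j|\le\tau_x\}$ and $\bar u:=u^01\{|u^0|\le\tau\}$. Write $|\delta|_\omega:=\sum_j\omega_j|\delta_j|$. By Markov's inequality, $P(|x_j|>\tau_x)$ and $P(|u^0|>\tau)$ are at most $C_0\ell$. Define
$$\mathcal E_1:=\Big\{\max_j\mathbb E_n1\{|x_j|>\tau_x\}\le C\ell\Big\},\qquad \mathcal E_2:=\Big\{\max_F|\mathbb E_nF-EF|\le C\ell^\theta\Big\},$$
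where $F$ ranges over the products $\bar x_j\bar x_k$ and $\bar u\bar x_j$.

By (A.1), $\mathcal E_1$ holds wpa1. Each $F$ satisfies $|F|\le\tau\tau_x=\ell^{\theta-1}$. Hölder's inequality and $r\le r_x$ give $E|F|^{1/(1-\theta)}\le C$. Since $1/(1-\theta)\le2$, it follows that $EF^2\le C\ell^{2\theta-1}$. So $\mathcal E_2$ also holds wpa1 by (A.1).

### Proofs

**Lemma A.1.** Wpa1:

(i) $(\delta'\Sigma\delta)^{1/2}\le\|X'\delta\|_n+C\ell^{\theta/2}|\delta|_\omega$ for all $\delta\in\mathbb R^p$;

(ii) $\bar u$ satisfies (3.1) and (3.2).

**Proof.** Work on $\mathcal E_1\cap\mathcal E_2$.

(i) Hölder's inequality gives
$$\|x_j-\bar x_j\|_n\le\omega_j(C\ell)^{1/2-1/r_x}\le C\omega_j\ell^{\theta/2}.$$
In the same way, $\{E(x_j-\bar x_j)^2\}^{1/2}\le C\ell^{\theta/2}$. On $\mathcal E_2$,
$$E(\bar X'\delta)^2\le\|\bar X'\delta\|_n^2+C\ell^\theta\|\delta\|_1^2 .$$
Take square roots and use the triangle inequality on both sides.

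(ii) We have $E|\bar u|^r\le C_0$ and $\mathrm{Var}(\mathbb E_n|\bar u|^r)\le C_0\tau^r/n=C_0/\ln p$. This proves (3.1). Next, $\mathbb E_n[\bar uX'\alpha]$ has mean $1+O(\tau^{1-r/2})$ and variance at most $C_0\tau^2/n\to0$. This proves the first constraint in (3.2). Finally,
$$\mathbb E_n[\bar ux_j]-\alpha_j=\mathbb E_n[\bar u(x_j-\bar x_j)]+(\mathbb E_n-E)[\bar u\bar x_j]+E[\bar u\bar x_j-u^0x_j].$$
The first and third integrands vanish outside sets of empirical and population measure at most $C\ell$, respectively. Hölder's inequality with exponents $r,r_x,1/\theta$ bounds these terms by $C\omega_j\ell^\theta$ and $C\ell^\theta$. The middle term is controlled by $\mathcal E_2$. **Q.E.D.**

**Lemma A.2.** If $u$ satisfies (3.1), then $\|ux_j\|_n\le C\ell^{\theta-1/2}\omega_j$ for all $j$.

**Proof.** Let $1/d:=1/2-1/r_x$, so that $d\ge r$. Then $\|ux_j\|_n\le\omega_j\|u\|_{n,d}\le C\omega_j\tau^{1-r/d}$, and $\tau^{1-r/d}=\ell^{\theta-1/2}$. **Q.E.D.**

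**Proof of Theorem 1.** Lemma A.2 gives $\|wx_j\|_n\le C\omega_j$. By (A.2), for large $A$, wpa1 $|\mathbb E_n[w\epsilon x_j]|\le\lambda\omega_j/2$ for all $j$.

Let $Q:=\mathbb E_n[w(X'\delta)^2]$. The loss $\bar\rho(y,\cdot)$ is strongly convex, and its derivative at $X'\beta_0$ is $-\epsilon$. Comparing $\hat\beta$ with $\beta_0$ in (3.3) gives
$$cQ+\lambda\Omega_\omega(\hat\beta)\le\tfrac\lambda2|\delta|_\omega+\lambda\Omega_\omega(\beta_0).$$
Put $\underline\Omega_\omega(\delta):=\underline\Omega(\delta)+\sum_j(\omega_j-1)|\delta_j|\ge|\delta|_\omega$. Weak decomposability and the triangle inequality yield
$$\Omega_\omega(\hat\beta)\ge\Omega_\omega(\beta_0)+\underline\Omega_\omega(\delta)-2\Omega_\omega(\delta_{S_0}).$$
With $G:=\sqrt s+(\sum_{j\in S_0}\omega_j^2)^{1/2}$, we obtain
$$cQ+\tfrac\lambda2\underline\Omega_\omega(\delta)\le2\lambda\Omega_\omega(\delta_{S_0})\le2\lambda G\|\delta\|_2.\tag{A.4}$$
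Assumption 2(i) gives $EG^2\le Cs$, so $G^2=O_p(s)$.

By (A.4), $|\delta|_\omega\le4G\|\delta\|_2$. Lemma A.1(i), $w_i\ge1$ and Assumption 2(ii) now give
$$\delta'\Sigma\delta\le2Q+C\ell^\theta G^2\,\delta'\Sigma\delta .$$
By Assumption 4, $\ell^\theta G^2=o_p(1)$. Thus wpa1 $\|\delta\|_2^2/C_0\le\delta'\Sigma\delta\le4Q$. Substituting in (A.4), wpa1
$$Q\le C\ell G^2,\qquad \underline\Omega_\omega(\delta)\le M:=C\sqrt\ell\,G^2.\tag{A.5}$$
This proves (i). Part (ii) follows from $\mathbb E_n[|u|(X'\delta)^2]\le\ell^{\theta-1/2}Q$. **Q.E.D.**

**Proof of Theorem 2.** By Lemma A.1(ii), Step 1 is feasible wpa1. Write $a_i:=X_i'\beta_0$, $\hat a_i:=X_i'\hat\beta$ and $\psi_i:=\epsilon_i/\dot m(a_i)$. Conditional statements below are given the regressors and $\check\beta$.

(i) We have $\hat b-\alpha'\beta_0=\mathbb E_n[u\psi]+R_1+R_2+R_3$, where
$$R_1:=(\alpha-\mathbb E_n[uX])'\delta,\qquad R_2:=\mathbb E_n\Big[u\Big\{\frac{m(a)-m(\hat a)}{\dot m(\hat a)}+\hat a-a\Big\}\Big],$$
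$$R_3:=\mathbb E_n\Big[u\epsilon\Big\{\frac1{\dot m(\hat a)}-\frac1{\dot m(a)}\Big\}\Big].$$
By (3.2) and (A.5), $|R_1|\le A\ell^\theta M$. Since $\dot m$ is Lipschitz and bounded below, $|R_2|\le C\mathbb E_n[|u|(X'\delta)^2]$.

For $R_3$, let $g_i(t):=1/\dot m(a_i+t)-1/\dot m(a_i)$. Apply (A.3) conditionally, with
$$\mathcal T=\{\delta:|\delta|_\omega\le M\},\qquad z_i=\epsilon_iu_iX_i,\qquad \phi_i(t)=\epsilon_iu_i\,g_i\big(t/(\epsilon_iu_i)\big),$$
and $\phi_i=0$ if $\epsilon_iu_i=0$. The radius $M$ depends only on the regressors. The $\phi_i$ are uniformly Lipschitz, and $\phi_i(z_i'\delta)$ has conditional mean zero for fixed $\delta$. By (A.2), applied to $\zeta_i\epsilon_i$, and Lemma A.2, the conditional mean of the supremum is at most
$$CM\,E\max_j\omega_j^{-1}|\mathbb E_n[\zeta\epsilon ux_j]|\le CM\ell^\theta .$$
So all three remainders are $O_p(s\ell^{1/2+\theta})$. The conditional variance $\sigma_n^2$ of $\sqrt n\,\mathbb E_n[u\psi]$ satisfies $\sigma_n^2\asymp\|u\|_n^2\le C$. This proves (i).

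(ii) The remainders are now $o_p(n^{-1/2})$. By (3.2), $1/\|u\|_n\le2\|X'\alpha\|_n=O_p(1)$. The conditional Berry–Esseen bound for $\sqrt n\,\mathbb E_n[u\psi]/\sigma_n$ is $C\tau/(\sqrt n\|u\|_n)$. It is $o_p(1)$, since $\tau\le n^{1/r}$.

It remains to show $\hat V-\sigma_n=o_p(1)$. The variable $\|u\psi\|_n^2$ has conditional mean $\sigma_n^2$ and conditional variance at most $C\tau^2/n$. Also $|\hat\psi_i-\psi_i|\le C(1+|\epsilon_i|)|X_i'\delta|$ and $\max_i\epsilon_i^2=O_p(\ln n)$. By Theorem 1(ii),
$$\|u(\hat\psi-\psi)\|_n^2=O_p(\tau\ln n)\,o_p(n^{-1/2})=o_p(1).$$

(iii) Here $\sigma_n^2=\mathbb E_n[u^2/\dot m(a)]$. The function $f:=1/\dot m(X'\check\beta)-1/\dot m(a)$ is bounded, and $\|f\|_n=o_p(1)$. For every $u$ satisfying (3.1),
$$|\mathbb E_n[u^2f]|\le\|u\|_{n,r}^2\|f\|_{n,r/(r-2)}=o_p(1).$$
Comparing the minimizer in Step 1 with $\bar u$ gives $\sigma_n^2\le\mathbb E_n[\bar u^2/\dot m(a)]+o_p(1)$. This average has variance at most $C\tau^2/n$. Its mean is at most $E[(u^0)^2/\dot\mu(a)]=\alpha'\Theta\alpha$. **Q.E.D.**

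## PART B

Here $\mu$ is the logistic function. In each design an observation is *rare* with probability $\pi$, and *ordinary* otherwise.

We use the following fact twice. Suppose two mixtures of sample distributions from the class have target values $t_0,t_1$ and total variation distance $\varepsilon$. Under the first mixture, an honest interval contains both values with probability at least $1-2q-\varepsilon-o(1)$. Hence
$$\sup_PE_P|I_n|\ge(1-2q-\varepsilon-o(1))\,|t_0-t_1|.\tag{B.1}$$

**Proof of Theorem 3(i).** Take independent fair signs as regressors and $\beta_0=\pm cn^{-1/2}e_1$. Pinsker's inequality and (B.1) give the term $n^{-1/2}$. We turn to the other term.

*Step 1: construction.* Let $k:=s-1$, $a:=\sqrt{\ell/20}$ and $X=(D,W')'$, with $D$ scalar. There are two cases.

* If $\theta=1/2$, put $\pi=0$, $\nu=a$, $\nu_0=0$ and $H=\emptyset$.
* If $\theta<1/2$, put $\pi=\ell/20$, $h=\lceil\pi^{-2\theta}\rceil$ and $\nu=\nu_0=h^{-1/2}$. Let $H$ be a fixed set of $h\le n$ coordinates of $W$.

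In both cases $\nu\asymp\ell^\theta$, $k\nu\to0$ and $ka\to0$.

Let $S$ be a set of $k$ coordinates of $W$ outside $H$. In an ordinary observation, $D$ is a fair sign. Given $D$, the $W_j$ are independent signs, with mean $\nu D$ for $j\in S$ and mean $\nu_0D$ otherwise. In a rare observation,
$$D=0,\qquad W_j=0\ \ (j\in S),\qquad W_j=\nu\pi^{-1/r}\ \ (j\in H),\qquad W_j=K\chi_j\ \ \text{otherwise}.$$
The $\chi_j$ are independent Bernoulli$(1/2)$ variables, and $K>0$ is chosen in Step 2.

Under $P_S^\pm$ the index $X'\beta_0$ is $\pm U_S$, where $U_S:=a\sum_{j\in S}W_j-tD$. It vanishes in rare observations. Put $g_S:=\tanh(U_S/2)$, and choose $t\in[0,ka]$ so that $E[g_S\mid D=1]=0$. By symmetry, $E[g_S\mid D=-1]=0$ too.

To locate $t$, note that $\tanh(\cdot/2)$ has slope in $[1/4,1/2]$ on $[-2ka,2ka]$. Given $D=1$, couple the $W_j$ monotonically with fair signs. This shows that at $t=0$ the conditional mean lies in $[ka\nu/4,ka\nu/2]$. Therefore the root exists and
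$$ka\nu/2\le t\le2ka\nu .$$
So $\beta_{01}=\mp t$, with $t\asymp s\ell^{1/2+\theta}$.

*Step 2: membership in $\mathcal P_n$.* Since $|U_S|\le2ka\to0$, Assumption 1 holds. The weight $\dot\mu:=\dot\mu(\pm U_S)$ does not depend on the sign and tends to $1/4$ uniformly.

First let $\theta<1/2$. Put $T_S:=k^{-1/2}\sum_SW_j$ and $T_H:=\nu\sum_HW_j$. Let $\eta=D-c_1T_S-c_2T_H$ be the residual in the $\dot\mu$-weighted population regression of $D$ on $(T_S,T_H)$. The second moment matrix of $(D,T_S,T_H)$ tends to
$$\begin{pmatrix}1&0&1\\0&1&0\\1&0&2\end{pmatrix}.$$
Hence $c_1\to0$, $c_2\to1/2$ and $\sigma^2:=E[\dot\mu\eta^2]=E[\dot\mu\eta D]\to1/8$.

By exchangeability, $E[\dot\mu\eta W_j]=0$ for $j\in S\cup H$. In rare observations $\eta=-c_2\pi^{-1/r}$. So for the remaining $j$,
$$E[\dot\mu\eta W_j]=\nu\sigma^2-c_2K\pi^{1-1/r}/8 .$$
The numbers $c_2,\sigma^2$ do not depend on $K$, $S$ or the sign. We choose $K$ to make this expression zero. Then
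$$K=(2+o(1))\,\nu\pi^{1/r-1}\le3\pi^{-1/r_x}.$$
Also $\nu\pi^{-1/r}\le\pi^{-1/r_x}$, because $r>2$. Thus all regressors have bounded $r_x$th moments.

If $\theta=1/2$, omit $T_H$. Then $\sigma^2\to1/4$, and $E[\dot\mu\eta W_j]=0$ for $j\notin S$ by independence.

In both cases $\eta$ is orthogonal to every $W_j$, so $u^0=\dot\mu\eta/\sigma^2$. Its $r$th moment is bounded, because $T_S,T_H$ are uniformly sub-Gaussian in ordinary observations and the rare observations contribute $O(1)$. For $\delta=(\delta_1,\delta_W')'$, conditioning on $D$ gives
$$\delta'\Sigma\delta\ge(1-\pi)(1-\nu^2)\|\delta_W\|_2^2 .$$
Moreover $|\delta_1|\sigma^2=|E[\dot\mu\eta X'\delta]|\le\sigma(\delta'\Sigma\delta)^{1/2}$. So Assumption 2 holds.

*Step 3: the two mixtures are close.* Let $P_0$ have the design above with $S=\emptyset$ and the same $K$, and let $y$ be an independent fair coin. Condition on which observations are rare, since this has the same law under all the distributions. Fix the sign, write $L_S$ for the likelihood ratio of one observation, and let $J:=|S\cap S'|$.

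For a rare observation, $L_S=2^k1\{\chi_j=0\text{ for all }j\in S\}$. Thus $E_0L_SL_{S'}=2^J$.

For an ordinary observation, $L_S=f_S\{1\pm(2y-1)g_S\}$. Here $f_S=1$ if $\theta<1/2$, and $f_S=\prod_S(1+\nu DW_j)$ if $\theta=1/2$. In the latter case $\nu=a$, and
$$(1+\nu DW_j)^2=(1+\nu^2)(1+\tilde\nu DW_j),\qquad\tilde\nu:=2\nu/(1+\nu^2).$$
In the former case put $\tilde\nu:=\nu$. In both cases,
$$E_0L_SL_{S'}\le(1+a^2)^J\big(1+\tilde E[g_Sg_{S'}]\big).$$
Under $\tilde E$, given $D$, the coordinates are independent, with mean $\tilde\nu D$ on $S\cap S'$ and mean $\nu D$ on $S\triangle S'$.

Given $D$ and $Y:=a\sum_{S\cap S'}W_j$, the variables $g_S,g_{S'}$ are independent. They have a common mean $\phi_D(Y)$, where $\phi_D$ is $1/2$-Lipschitz. Let $Y'$ be a conditionally independent version of $Y$ with $\nu$ in place of $\tilde\nu$. The choice of $t$ gives $E[\phi_D(Y')\mid D]=0$. Hence
$$\tilde E[g_Sg_{S'}]=\tilde E\phi_D(Y)^2\le\tfrac14E(Y-Y')^2\le\tfrac14a^2(2J+J^2\nu^2)\le Ja^2 .$$
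So $E_0L_SL_{S'}\le e^{2Ja^2}$.

Wpa1 there are at most $2n\pi$ rare observations. In that case the product over the sample is at most $e^{2nJa^2}2^{2n\pi J}\le p^{J/5}$. Draw $S,S'$ independently and uniformly from the available coordinates, of which there are at least $p/2$. Convex functions of the hypergeometric variable $J$ have means bounded by those under binomial sampling (Hoeffding, 1963, Theorem 4). Therefore the conditional $\chi^2$ divergence of either mixture from $P_0^n$ is at most
$$Ep^{J/5}-1\le\exp(2k^2p^{-4/5})-1\to0,$$
where we used $k^2\le n\le p^{1/2}$. The two mixtures are thus at total variation distance $o(1)$, and (B.1) applies. **Q.E.D.**

The remaining proofs share a design. For $k$ divisible by 3, define vectors in $\mathbb R^k$ by
$$\iota:=k^{-1/2}(1,\dots,1)',\qquad \beta^\circ:=(2k)^{-1/2}(1,\dots,1,-2,\dots,-2)',$$
where $\beta^\circ$ has $2k/3$ positive entries. These vectors are orthonormal. Let $\Pi$ project onto their orthogonal complement, so that $\Pi$ centers each of the two blocks.

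Put $W^\circ:=\Pi\xi+\zeta\beta^\circ$, where $\zeta$ and the entries of $\xi$ are independent fair signs. Then
$$\|W^\circ\|_\infty\le3,\qquad \iota'W^\circ=0,\qquad \beta^{\circ\prime}W^\circ=\zeta,\qquad EW^\circ W^{\circ\prime}=I-\iota\iota' .$$
Set $\pi:=k^{-r/(r-2)}$ and $K:=\pi^{-1/r}$, so that $\pi K^2k=1$. A vector $Z$ fills the remaining coordinates and has coefficient zero. It consists of independent fair signs in ordinary observations and is zero in rare ones.

**Proof of Theorem 3(ii).** Choose $k\le s$ with $k/n^{1-2/r}\to\infty$ and $k=o(n)$. Then $n\pi\to0$. Let $X=(W',Z')'$, with coefficient $\beta^\circ\pm\iota$ on $W$. Take $W=W^\circ$ in ordinary observations. In rare ones take $W=\pi^{-1/2}f_\pm$, where $f_\pm:=\iota\mp\beta^\circ$. The index is $\zeta$ or $0$, and rare entries are $O(K)$.

The plane spanned by $\iota,\beta^\circ$ is invariant under $\Sigma$ and $\Theta$. On this plane $\Sigma$ has determinant $1-\pi$ and trace $3-\pi$. On its complement $\Sigma=(1-\pi)I$. So the eigenvalues of $\Sigma$ lie in $[1/4,3]$.

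The vector $\Theta f_\pm$ lies in the plane and has bounded norm, so its entries are $O(k^{-1/2})$. Hence $|u^0|\le CK$ in rare observations. In ordinary ones, Khintchine's inequality bounds the moments of $u^0$. Both distributions therefore belong to the class.

They agree on ordinary observations, so the total variation distance of the samples is at most $n\pi\to0$. Their first coefficients differ by $2k^{-1/2}$. Apply (B.1). **Q.E.D.**

**Proof of Theorem 4.** Let $k$ be the smallest multiple of 3 with $\pi K=k^{-(r-1)/(r-2)}\le\lambda/24$. Then $\pi K\sim\lambda/24$, and $s=k$ has the stated order.

Let $X=(D,W',Z')'$ and $\beta_0=(0,\beta^{\circ\prime},0')'$. In ordinary observations, $W=W^\circ$ and $D$ is an independent fair sign. In rare ones, $D=K$ and every entry of $W$ equals $VK$. Here $V=1$ with probability $2/3$, and $V=-2$ otherwise.

The index is $\zeta$ or $0$, and all $r$th moments of the regressors are bounded. Since $EV=0$, $D$ is orthogonal to the other regressors, with or without the weight $\dot\mu(X'\beta_0)$. Also $EWW'=(1-\pi)(I-\iota\iota')+2\iota\iota'$. This verifies the assumptions and the claims on $\Sigma$ and $\Theta$.

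Since $n\pi\to\infty$, the fraction $\hat\pi$ of rare observations satisfies $\hat\pi/\pi\to1$ in probability. Note that $\max_j\|x_j\|_n^2\le9+4\hat\pi K^2$. Let $\tilde\beta$ be a lasso solution computed without $D$, with first coordinate set to zero. Put $\delta:=\tilde\beta-\beta_0$ and $\tilde\epsilon:=y-\mu(X'\tilde\beta)$. We extend $\iota$ by zeros to $\mathbb R^p$.

*Step 1: many signs are wrong.* The KKT conditions read $\mathbb E_n[W_j\tilde\epsilon]=\lambda z_j$, where $z_j$ is a subgradient of the absolute value at the $j$th coefficient of $W$. Sum over $j$. Ordinary observations contribute zero, so wpa1
$$\lambda\Big|\sum_jz_j\Big|\le2\hat\pi Kk\le\lambda k/6 .$$
The signs of $\beta^\circ$ sum to $k/3$. So at least $k/12$ coefficients are zero or have the wrong sign, and $\|\delta\|_2^2\ge1/24$.

*Step 2: the error lies along $\iota$.* Define
$$\Psi(\delta):=\rho(y,X'(\beta_0+\delta))-\rho(y,X'\beta_0)+\epsilon X'\delta\ \ge0 .$$
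It is 1-Lipschitz in $X'\delta$. By (A.2), $\|\mathbb E_n[\epsilon X]\|_\infty\le\lambda/2$ wpa1. Comparing $\tilde\beta$ with $\beta_0$ gives
$$\mathbb E_n\Psi(\delta)+\tfrac\lambda2\|\delta\|_1\le2\lambda\|\beta_0\|_1\le2\lambda\sqrt k\to0 .$$
In particular $\|\delta\|_1\le4\sqrt k$. By (A.3), the supremum of $|(\mathbb E_n-E)\Psi|$ over this $l_1$ ball is $O_p(\sqrt{k\ell})=o_p(1)$. So the population function $E\Psi(\cdot)$, evaluated at $\delta$, is $o_p(1)$.

In ordinary observations, $\Psi(\delta)$ is at least a constant multiple of the Huber function of $X'\delta$. For fixed $\delta$, $X'\delta$ is there a linear combination of fair signs, with variance $\|\delta\|_2^2-(\iota'\delta)^2$. The inequalities of Jensen and Khintchine show that this variance is $o_p(1)$ at the estimator. By Step 1, $|\iota'\delta|\ge1/5$ wpa1. Hence, in every rare observation,
$$|X'\tilde\beta|=|V|\,\pi^{-1/2}|\iota'\delta|\ge\pi^{-1/2}/5.\tag{B.2}$$

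*Step 3: the full lasso.* By (B.2), the fitted probabilities in rare observations are uniformly close to $1\{V=1\}$, or uniformly close to $1\{V=-2\}$. The outcomes there are fair coins. So the average residual in rare observations has absolute value $1/6+o_p(1)$.

In ordinary observations the signs $D_i$ are independent of $\tilde\epsilon$, so they contribute $O_p(n^{-1/2})=o_p(\lambda)$ to $\mathbb E_n[D\tilde\epsilon]$. Therefore
$$|\mathbb E_n[D\tilde\epsilon]|=(1/144+o_p(1))\,\lambda.\tag{B.3}$$
This is below $\lambda$, so $\tilde\beta$ solves the full lasso wpa1. By strict convexity of the loss, all solutions have the same fitted values. By (B.3), all have first coordinate zero. Step 1 thus applies to each of them and proves the first claim.

*Step 4: the nodewise regression.* Consider $\mathbb E_n[\dot\mu(X'\tilde\beta)Dx_j]$ for $j\ge2$. By Hoeffding's inequality for the signs $D_i$, ordinary observations contribute at most $C\sqrt\ell$ for all $j$, wpa1, with $C$ absolute. By (B.2), rare ones contribute at most
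$$2\hat\pi K^2\exp(-\pi^{-1/2}/5)=o_p(\sqrt\ell).$$
For large $A_2$ the KKT conditions hold strictly at zero, so $\hat\gamma=0$. Then $T_n=\sqrt n\,\mathbb E_n[D\tilde\epsilon]/\|D\tilde\epsilon\|_n$. Since $\|D\tilde\epsilon\|_n\le2$ wpa1, (B.3) gives $|T_n|\ge c\sqrt{\ln p}$. **Q.E.D.**
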